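# Optimal Approximation Ratios for Directional DR-Submodular Maximization on Lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

Nakashima and Maehara introduced directional DR-submodular functions to explain the success of greedy subspace selection, and gave approximation algorithms for three maximization problems on lattices. We determine the best possible ratios for these problems. Our main result raises the ratio for an order-consistent knapsack constraint from $(1-1/e)/2$ to the optimal $1-1/e$, without assuming distributivity or modularity of the lattice. For infinite lattices, where elements of an optimal solution cannot be enumerated, we obtain $1-1/e-\epsilon$ with a number of greedy block extensions that depends only on the height and on $\epsilon$. For the height constraint, we obtain the optimal ratio $1-e^{-1/p}$. For the unconstrained problem, we show that downward DR-submodularity alone gives $1/3$, and that $1/3$ is optimal on vector lattices. We also settle the matroid constraint on modular lattices, where the optimal ratio is $1/2$.

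## 1 Introduction

**Background and motivation.** Principal component analysis and sparse dictionary selection both ask for a good subspace. Since subspaces form a lattice $\mathcal L$, both have the form

$$\text{maximize } f(X)\quad\text{subject to } X\in\mathcal F\subseteq\mathcal L .$$

Nakashima and Maehara [12] identified two weak diminishing return properties, *downward* and *upward DR-submodularity*, which such objectives satisfy exactly or up to an additive gap. Their algorithms attain $(1-1/e)/2$ under a knapsack constraint and $1/3$ without constraints. The optimal ratios for set functions are $1-1/e$ and $1/2$. This leads to our question: which of these losses can be removed, and which are inherent to lattices?

**Existing approach.** For set functions, the optimal knapsack ratio is obtained by enumerating a few items of an optimal solution and continuing greedily [4, 8, 14]. On finite distributive lattices, a continuous relaxation gives $1-1/e-\epsilon$ [10]. These methods use finitely many items, each with a decreasing marginal gain. Subspaces have neither property.

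**Example 1** (see [12]). On the subspaces of $\mathbb R^2$, let $f(X)$ be the squared length of the projection of $(0,1)$ onto $X$. Adding the line through $(1,0)$ gains nothing at the zero subspace, but gains $1/(1+\epsilon^2)$ at the line through $(1,\epsilon)$. Moreover, there are infinitely many lines to enumerate.

**Our approach.** We describe an optimal solution by a path whose steps are sorted by cost. Each step has a *witness* at the current solution, which is no more expensive and gains as much, although it need not lie below the optimal solution. Sorting lets us remove the most expensive steps from the top.

On infinite lattices, we replace enumeration by a search tree of greedy moves. Its analysis compares different branches: a solution reached on one branch, joined with part of the optimum, serves as a target for the other branches.

**Our contributions.** The following table concerns downward DR-submodular functions with additive gap zero. Every ratio in the last column is optimal in the oracle model.

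| Problem | Previous ratio | This paper |
|---|---|---|
| Monotone, knapsack, any lattice | $(1-1/e)/2$ [12] | $1-1/e$ |
| Monotone, height at most $k$, $p$-incremental lattice | $1-e^{-\lfloor k/p\rfloor/k}$ [12] | $1-e^{-1/p}$ |
| Monotone, matroid, modular lattice | open [9, 12] | $1/2$ |
| Non-monotone, unconstrained, modular lattice | $1/3$ if also upward DR-submodular [12] | $1/3$ |

1. We give three knapsack algorithms (Section 5.2). A search over two initial steps gives $1-1/e$. Greedy extensions by $O(1/\epsilon)$ steps at a time give $1-1/e-\epsilon$ without that search. Single-step maximizations, the kind of subroutine used in [12], already give $1/2$.
2. We prove the other three guarantees, with matching hardness results (Sections 4 and 5). In particular, the unconstrained ratio $1/2$ known for distributive lattices is unattainable on vector lattices.

Proofs are collected in the Appendix.

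**Related work.** On distributive lattices, Gottschalk and Peis [6] obtained $1-1/e$ for a cardinality constraint, and $1/2$ both for a poset matroid and for the unconstrained problem. Maehara, Nakashima, and Yamaguchi [10] obtained $1-1/e-\epsilon$ for a constant number of order-consistent knapsacks. We treat one knapsack, on arbitrary lattices.

For matroids on modular lattices, Maehara and Nakashima [9] proved $1/2$ for *strong* DR-submodular functions on *atomic* lattices, as well as a curvature-dependent bound. They left the extension of $1/2$ to directional DR-submodularity and general modular lattices open.

Several of our arguments have counterparts for sets. Theorem 11 adapts the two-guess analysis of Feldman, Nutov, and Shoham [4]; see also Kulik, Schwartz, and Shachnai [8] and Sviridenko [14]. Proposition 13 adapts Greedy+Max of Yaroslavtsev, Zhou, and Avdiukhin [15], whose basic inequality is also the starting point of Theorem 12. The matroid bound uses a classical exchange argument [5, 11], and the double greedy analysis follows [1, 12]. Hiding a random optimum is a standard route to hardness [2, 13]. Feldman, Harshaw, and Karbasi [3] proved a barrier of $1-e^{-1/p}$ for $p$-extendible set systems.

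## 2 Preliminaries

Throughout, $\mathcal L$ is a possibly infinite lattice of finite height $H$, with least element $\bot$ and greatest element $\top$. The height $h(X)$ is the length of a longest chain from $\bot$ to $X$. We write $X\prec Y$ if $Y$ covers $X$. The set of join-irreducible elements is $J(\mathcal L)$. Each $a\in J(\mathcal L)$ covers a unique element $a_*$.

An element $a\in J(\mathcal L)$ is *admissible* to $X$, written $a\in\mathrm{adm}(X)$, if $a\wedge X=a_*$. We then call $X\to X\vee a$ a *step*, with gain $f(a\mid X)=f(X\vee a)-f(X)$. A *path* is a sequence of consecutive steps. On a modular lattice, the steps are exactly the covering relations. Two facts follow directly from the definition.

- **(P1)** If $Y\not\le X$, every minimal $a\le Y$ with $a\not\le X$ is admissible to $X$. Hence there is a path from $G$ to $Z$ whenever $G\le Z$. Every such path has at most $h(Z)$ steps.
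- **(P2)** If $b\in\mathrm{adm}(Y)$ and $Y\le Y'$, then $b\le Y'$ or $b\in\mathrm{adm}(Y')$. Hence, for $X\ge G$, a subsequence of the elements added on a path from $G$ to $Z$ gives a path from $X$ to $X\vee Z$.

A *cost function* is a map $c:\mathcal L\to\mathbb R_{\ge0}$ with $c(\bot)=0$ and $c(X)+c(Y)=c(X\wedge Y)+c(X\vee Y)$. A step that adds $a$ therefore always costs $w(a)=c(a)-c(a_*)$, its *weight*. As in [12], we assume that $c$ is *order-consistent*, which means that $a\le b$ implies $w(a)\le w(b)$. Every $b\in J(\mathcal L)$ lies above an atom, so weights are nonnegative and $c$ is monotone.

**Lemma 2.** For $G\le Z$, repeatedly adding a lightest admissible element below $Z$ gives a path from $G$ to $Z$ with nondecreasing weights, called a *sorted path*. Every value of $w$ occurs on a sorted path from $\bot$ to $\top$. In particular, $w$ takes at most $H$ values. ∎

We denote an optimal solution by $X^*$. A feasible $X$ is *$(\alpha,\gamma)$-approximate* if $f(X)\ge\alpha f(X^*)-\gamma$. As in [12], on infinite lattices we assume that the maxima and minima we take are attained.

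## 3 Directional DR-submodular functions

**Definition 3** (Downward DR-submodularity [12]). A function $f:\mathcal L\to\mathbb R$ is *downward DR-submodular with additive gap $\delta\ge0$* if the following holds. For all $X\le Y$ and $b\in\mathrm{adm}(Y)$, there is $b'\in\mathrm{adm}(Y)$ with $Y\vee b'=Y\vee b$ such that

$$f(b\mid Y)\le f(a\mid X)+\delta\qquad\text{for all } a\in\mathrm{adm}(X)\text{ with } a\le b'.$$

We need the upward notion only with gap zero and only on the lattice of all subspaces of a vector space. There it reads as follows.

**Definition 4** (Upward DR-submodularity [12]). The function $f$ is *upward DR-submodular* if, for every subspace $X$, line $a\not\le X$, and $Y\ge X\vee a$, some hyperplane $\mathring Y$ of $Y$ contains $X$, does not contain $a$, and satisfies $f(Y)-f(\mathring Y)\le f(a\mid X)$.

A function with both properties is *bidirectional DR-submodular*. Our algorithms use only the following consequence of Definition 3.

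**Lemma 5.** Let $f$ be downward DR-submodular with gap $\delta$. For $X\le Y$ and $b\in\mathrm{adm}(Y)$, there is a *witness* $a\in\mathrm{adm}(X)$ with $a\le Y\vee b$ and $f(a\mid X)\ge f(b\mid Y)-\delta$. If a cost function is given, the witness also satisfies $w(a)\le w(b)$. ∎

Lemma 5 moves a step downward. On a modular lattice, the same hypothesis also lets us move a step upward.

**Proposition 6.** Let $\mathcal L$ be modular and $f$ be downward DR-submodular with gap $\delta$. If $X\prec X'\le Z$, there is $Z'$ with $X\le Z'\prec Z$ and

$$f(Z)-f(Z')\le f(X')-f(X)+(h(Z)-h(X'))\,\delta .\qquad ∎$$

A related equivalence for functions with increments in $\{0,1\}$ appears in [9, Proposition 9].

## 4 Examples

This section presents the functions behind our hardness results. All have gap zero. We write $x_+=\max\{x,0\}$.

### 4.1 Hidden subspace

Let $\mathbb F$ be a field, $O$ an $m$-dimensional subspace of $\mathbb F^{2m}$, and $\rho$ an integer with $1\le\rho\le m/2$. For a subspace $X$, put

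$$x(X)=\dim(X\cap O),\qquad z(X)=2m-\dim(X+O).$$

Both numbers lie in $[0,m]$, and $z(X)-x(X)=m-\dim X$. For real $x$ and $z$, let

$$\Gamma(x,z)=(s+\mu)^2(2\mu-s),\qquad\text{where } s=|x-z|,\quad \mu=(\min\{x,z\})_+ .$$

Define $f_O(X)=m^3+\Gamma(x(X)-2\rho,\ z(X)-2\rho)$.

**Proposition 7.** The function $f_O$ is bidirectional DR-submodular. It satisfies $0\le f_O\le3m^3$, $f_O(\bot)=0$, and $f_O(O)=m^3+2(m-2\rho)^3$. Whenever $\min\{x(X),z(X)\}\le2\rho$, it agrees with $f_0(X)=m^3-|\dim X-m|^3$. ∎

### 4.2 Products of diamonds

A *supermatroid* is a nonempty lower set $\mathcal I\subseteq\mathcal L$ such that, for every $X$, all maximal members of $\{I\in\mathcal I:I\le X\}$ have the same height. This is the lattice version of a matroid used in [9].

Let $M$ be the modular lattice of height two with atoms $1,\dots,r,*$. Put $\mathcal L=M^n$ and $\mathcal I=\{\bot,1,\dots,r\}^n$. Let $g:\mathcal I\to\mathbb R$ be monotone $r$-submodular with $g(\bot)=0$. This means that $g$ is monotone and that the gain of each atom is nonincreasing within $\mathcal I$ (see [7]). Let $N$ be the sum of $g$ over the atoms in $\mathcal I$. Define $f=g$ on $\mathcal I$ and $f=N$ elsewhere.

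**Proposition 8.** The set $\mathcal I$ is a supermatroid, and $f$ is monotone and downward DR-submodular. ∎

### 4.3 Hidden height

For an integer $p\ge1$, a lattice is *$p$-incremental* if every step raises the height by at most $p$.

Let $m$ be large, $\tau=\lceil\sqrt m\rceil$, and $k=m+p\tau$. Let $U$ be a set of size $m^4$, and let $O\subseteq U$ have size $m+\tau$. For $S\subseteq U$, write $x=(|S\cap O|-\tau)_+$ and $y=|S|-x$, and put

$$F(S)=\min\Big\{1-\tfrac1m,\ 1-\big(1-\tfrac xm\big)\big(1-\tfrac1m\big)^y\Big\},\qquad d(S)=\min\{k,\ (p-1)(y-1)_+\}.$$

Order $\mathcal L=\{(S,j): j\in\mathbb Z,\ d(S)\le j\le k\}$ componentwise, and let $f(S,j)=F(S)$.

**Proposition 9.** The poset $\mathcal L$ is a $p$-incremental lattice with $h(S,j)=|S|+j$. The function $f$ is monotone and downward DR-submodular. ∎

## 5 Algorithms

In this section, $f$ is downward DR-submodular with gap $\delta$, and $f(\bot)=0$. It is monotone except in Section 5.4. In hardness statements, "polynomially many" is measured in $|J(\mathcal L)|$, and randomized algorithms are allowed.

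### 5.1 Height constraint

**Algorithm 1** (Greedy [12]). Start at $\bot$. While a feasible step exists, take one of maximum gain.

For $\mathcal F=\{X:h(X)\le k\}$, the analysis in [12] is nearly sharp. A small change removes its rounding loss, which makes that bound vanish when $k<p$.

**Theorem 10.** On a $p$-incremental lattice, Algorithm 1 is $(1-e^{-1/p},\ (1-e^{-1/p})\delta k)$-approximate. For fixed $p$ and $\epsilon>0$, no algorithm attains $1-e^{-1/p}+\epsilon$ with polynomially many oracle calls to $f$, $h$, and the lattice operations, even for $\delta=0$. ∎

### 5.2 Knapsack constraint

Let $\mathcal F=\{X:c(X)\le B\}$. For $\theta\in[0,\infty]$, a *$\theta$-move* at $X$ takes a step maximizing $f(a\mid X)/w(a)$ among the steps with $w(a)\le\theta$ and $c(X)+w(a)\le B$. The ratio is read as $+\infty$ when $w(a)=0$. Let $\mathrm{Greedy}_\theta(X)$ be the result of making $\theta$-moves from $X$ until none is possible.

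**Algorithm 2** (Seeded greedy). Return the best $\mathrm{Greedy}_\infty(G)$ over all feasible $G$ reachable from $\bot$ in at most two steps.

**Theorem 11.** On any lattice of finite height with an order-consistent cost function, the output $X$ of Algorithm 2 satisfies

$$f(X)\ge(1-1/e)\big(f(X^*)-\delta h(X^*)\big).$$

On a finite lattice, the algorithm evaluates $f$ at $O(|J(\mathcal L)|^3H)$ points. ∎

The constant is optimal. Even for a cardinality constraint on sets, $1-1/e+\epsilon$ requires superpolynomially many evaluations [13].

Algorithm 2 has infinitely many seeds on, for example, a product of real vector lattices with a separate price per dimension in each factor. The next algorithm avoids this by guessing only costs.

Fix an integer $t\ge4$. A *$\kappa$-block move* is allowed at $X$ if $c(X)+\kappa\le B$. It goes to the best endpoint of a path from $X$ with at most $t$ steps and total weight at most $\kappa$. For subspaces, this is the greedy choice of up to $t$ new directions at once.

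**Algorithm 3** (Block greedy).

1. Compute the set $\Omega$ of weights by Lemma 2.
2. For every $\theta\in\Omega$, consider $\kappa=B$ and every nonnegative $\kappa=\omega_1+\dots+\omega_t-2\theta$ with $\omega_i\in\Omega$.
3. For each pair $(\theta,\kappa)$, explore from $\bot$ all sequences of $\theta$-moves and $\kappa$-block moves that contain at most $t$ block moves. Break ties by a fixed rule.
4. Return the best element visited.

**Theorem 12.** Under the assumptions of Theorem 11, Algorithm 3 is $(1-1/e-2/t,\ 2\delta H)$-approximate. It makes $(H+1)^{O(t)}$ moves, regardless of the cardinality of $\mathcal L$. ∎

A block move is a stronger subroutine than those in [12]. If we can optimize only one step at a time, we still improve on $(1-1/e)/2$.

**Proposition 13.** Run $\mathrm{Greedy}_\infty(\bot)$, and at every visited element also try a feasible step of maximum gain. The best element found is $(1/2,\ \delta h(X^*)/2)$-approximate. ∎

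### 5.3 Matroid constraint

On a modular lattice, the height constraint is a special case of a supermatroid constraint. The following theorem answers the question left in [9].

**Theorem 14.** Let $\mathcal L$ be modular, and let $\mathcal F$ be a supermatroid whose maximal members have height $k$. Then Algorithm 1 is $(1/2,\ \delta k/2)$-approximate. For fixed $\epsilon>0$, no algorithm attains $1/2+\epsilon$ with polynomially many evaluations of $f$, even for $\delta=0$. ∎

### 5.4 Non-monotone unconstrained maximization

**Algorithm 4** (Double greedy [1, 12]). Start with $A=\bot$ and $Z=\top$. Repeat the following until $A=Z$, and return $A$.

1. Choose $A'$ maximizing $f$ subject to $A\prec A'\le Z$.
2. Choose $Z'$ maximizing $f$ subject to $A\le Z'\prec Z$.
3. If $f(A')-f(A)\ge f(Z')-f(Z)$, set $A\leftarrow A'$. Otherwise, set $Z\leftarrow Z'$.

**Theorem 15.** If $\mathcal L$ is modular and $f\ge0$, then Algorithm 4 is $(1/3,\ \delta H^2/6)$-approximate. ∎

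Thus the upward hypothesis of [12] is unnecessary. For $\delta>0$, the price is an additive error quadratic in $H$ instead of linear.

The ratio cannot be raised even when both hypotheses hold. A *radius-$\rho$ query* at $X$ reveals $f$ on all elements within distance $\rho$ of $X$ in the covering graph. One such query can simulate a greedy choice of up to $\rho$ directions.

**Theorem 16.** Suppose that a randomized algorithm makes at most $Q$ radius-$\rho$ queries on the subspace lattice of $\mathbb F_q^{2m}$, where $1\le\rho\le m/2$. Then, for some nonnegative bidirectional DR-submodular function, its expected approximation ratio is at most

$$\frac{1+8(Q+1)q^{-\rho^2}}{1+2(1-2\rho/m)^3}.$$

Over $\mathbb R$, the same bound holds with numerator $1$, for every finite $Q$. ∎

Taking $\rho$ to be a small constant multiple of $m$ shows that every fixed ratio above $1/3$ needs $q^{\Omega(m^2)}$ queries. This is superpolynomial even in the number of lines, which is less than $q^{2m}$.

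## 6 Conclusion

We determined the optimal ratios for four problems in directional DR-submodular maximization. The knapsack problem has the same ratio as on sets, whereas the matroid and unconstrained problems are strictly harder.

Two questions remain. On infinite lattices, we do not know whether single-step maximizations suffice to approach $1-1/e$ under a knapsack constraint. Also, our hard function on real subspaces is discontinuous, so smooth objectives such as the quantum cut of [12] may admit ratios above $1/3$.

# Appendix

## A Proofs

We write $\mathrm{ALG}$ for the value returned by the algorithm under consideration.

**Proof of Lemma 2.** Suppose that $a$ is chosen at $X$, and let $b\le Z$ be join-irreducible with $b\not\le X$. By (P1), some $a'\le b$ is admissible to $X$. Hence $w(a)\le w(a')\le w(b)$, which shows that the weights are nondecreasing.

Now take $G=\bot$, $Z=\top$, and any $b\in J(\mathcal L)$. Consider the step $X\to X\vee a$ with $b\not\le X$ and $b\le X\vee a$. We have just shown $w(a)\le w(b)$. Since $b\wedge X\le b_*$, we also have

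$$w(b)\le c(b)-c(b\wedge X)=c(b\vee X)-c(X)\le w(a).\qquad ∎$$

**Proof of Lemma 5.** Take $b'$ from Definition 3. Since $b'\not\le X$, (P1) gives $a\le b'$ admissible to $X$. It has the required gain, and $a\le b'\le Y\vee b$. Finally, $w(a)\le w(b')=c(Y\vee b)-c(Y)=w(b)$. ∎

**Proof of Proposition 6.** We use induction on $h(Z)-h(X')$. If $X'=Z$, take $Z'=X$. Otherwise, choose $Y'$ with $X'\prec Y'\le Z$. The witness at $X$ of this step gives $Y$ with $X\prec Y\prec Y'$ and $f(Y)-f(X)\ge f(Y')-f(X')-\delta$. Equivalently,

$$f(Y')-f(Y)\le f(X')-f(X)+\delta .$$

Apply the induction hypothesis to $Y\prec Y'\le Z$. ∎

**Proof of Proposition 7.** The stated values and bounds follow from the definition, since $s,\mu\ge0$ and $s+\mu\le m$ at the relevant arguments.

The function $\Gamma$ is symmetric and continuous, and

$$\partial_x\Gamma=\begin{cases}3(z-x)^2 & x\le\min\{z,0\},\\ 3z^2 & 0\le x\le z,\\ 6xz-3x^2 & 0\le z\le x,\\ -3(x-z)^2 & z\le\min\{x,0\}.\end{cases}$$

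These expressions agree on common boundaries. Each is nonincreasing in $x$ and nondecreasing in $z$ on its region, so $\partial_x\Gamma$ has these properties everywhere. By symmetry, so does $-\partial_z\Gamma$.

A step $X\to X+a$ has one of two types.

- *Type I:* $a\le X+O$. Then $x$ increases by one and $z$ is unchanged.
- *Type II:* $a\not\le X+O$. Then $z$ decreases by one and $x$ is unchanged.

The gain is the integral of $\partial_x\Gamma$ or $-\partial_z\Gamma$, respectively, over a unit segment. If $X\le Y$, then $x(X)\le x(Y)$ and $z(X)\ge z(Y)$. Thus a step at $X$ gains at least as much as a step of the same type at $Y$. It remains to match the types.

*(Downward.)* Let $X\le Y$ and $b\not\le Y$. If $b$ has type I at $Y$, choose a line $b'\le(Y+b)\cap O$ outside $Y$. It has type I at $X$. If $b$ has type II at $Y$, then $b'=b$ has type II at $X$.

*(Upward.)* Let $a\not\le X$ and $X+a\le Y$. If $a$ has type I at $X$, it has type I at every hyperplane of $Y$ that contains $X$ but not $a$. If $a$ has type II at $X$, choose a hyperplane $\mathring Y$ of $Y$ that contains $Y\cap(X+O)$ but not $a$. Then $\mathring Y\cap O=Y\cap O$, so $a$ has type II at $\mathring Y$. ∎

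**Proof of Proposition 8.** The height of any maximal member of $\mathcal I$ below $X$ is the number of coordinates of $X$ outside $\{\bot,*\}$. Hence $\mathcal I$ is a supermatroid. Since $g\le N$, the function $f$ is monotone.

The join-irreducible elements are the atoms. Let $X\le Y$ and $b\in\mathrm{adm}(Y)$. If $Y\notin\mathcal I$, the gain at $Y$ is zero, and $b'=b$ works. If $Y\vee b\in\mathcal I$, then $b'=b$ works by the assumption on $g$. Otherwise, let $b'$ be the atom $*$ in the coordinate of $b$. Then $Y\vee b'=Y\vee b$, and

$$f(b'\mid X)=N-f(X)\ge N-f(Y)=f(b\mid Y).\qquad ∎$$

**Proof of Proposition 9.** Adding an element to $S$ increases exactly one of $x$ and $y$ by one. Hence $d$ is monotone, with increments at most $p-1$. Meets are componentwise, and

$$(S,j)\vee(S',j')=(S\cup S',\ \max\{j,j',d(S\cup S')\}).$$

Raising $j$ first and then adding the elements of $S$ shows that $h(S,j)=|S|+j$. The join-irreducible elements are $(\{v\},0)$ and $(\emptyset,j)$ with $j\ge1$. Thus the lattice is $p$-incremental.

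Before truncation at $1-1/m$, the gain of $v$ in $F$ is $(1-1/m)^y/m$ if $v\in O$, and $(1-x/m)(1-1/m)^y/m$ otherwise. Both are nonnegative and nonincreasing in $S$. Truncation preserves monotone submodularity, so $F$ is monotone submodular. A step that adds $(\emptyset,j)$ has gain zero. Therefore Definition 3 holds with $b'=b$. ∎

**Proof of Theorem 10.** The first step reaches an atom, so the height after $i\ge1$ steps is at most $1+(i-1)p$. Hence all steps are feasible in the first $\lceil k/p\rceil$ iterations.

Put $V=f(X^*)-k\delta$. By (P1), (P2), and Lemma 5, at any $X$ there are at most $k$ witnesses whose gains sum to at least $V-f(X)$. While $V-f(X)$ is positive, each of these iterations therefore multiplies it by at most $1-1/k$. The guarantee follows from $(1-1/k)^{\lceil k/p\rceil}\le e^{-1/p}$.

For hardness, choose $O$ uniformly in Section 4.3. The element $(O,d(O))$ is feasible and has value $1-1/m$. Each oracle answer is determined by $F(S)$ and $d(S)$ for one set $S$. Call $S$ *ordinary* if these two values equal those obtained by putting $x=0$ and $y=|S|$.

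For large $m$, every set with $|S|\ge m^2$ is ordinary because of the truncations. For a fixed smaller set,

$$\Pr[|S\cap O|\ge\tau]\le(m^2\cdot2m/m^4)^\tau=(2/m)^\tau .$$

Fix the random bits of the algorithm, count its output as a query, and run it with ordinary answers. With probability $1-o(1)$, all of its polynomially many queries are ordinary, and the true run coincides with this run. A feasible ordinary output has $|S|\le m/p+\tau+1$. Its value is therefore at most $1-e^{-1/p}+o(1)$. ∎

The knapsack proofs share the following lemma.

**Lemma 17.** Suppose that a path from $G$ to $Z$ has at most $l$ steps, each of weight at most $\eta\le\theta$, and has total weight at most $C$. Put $V=f(Z)-l\delta$, and let $X\ge G$.

(i) If $c(X)+\eta\le B$ and $f(X)<V$, then a $\theta$-move exists at $X$, and its element $a$ satisfies
$$C\,f(a\mid X)\ge w(a)(V-f(X)).$$

(ii) If $x\ge0$ and $c(X)+x+\eta\le B$, then
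$$f(\mathrm{Greedy}_\theta(X))\ge e^{-x/C}f(X)+(1-e^{-x/C})V,$$
where $e^{-x/C}$ is read as $0$ if $C=0$.

*Proof.* (i) Use (P2) to obtain a path from $X$ to $X\vee Z$, and take a witness at $X$ for each of its steps. The witnesses are eligible for a $\theta$-move. Their total weight is at most $C$, and their total gain is at least $V-f(X)>0$. Hence a move exists. If $w(a)=0$, the inequality is trivial. Otherwise, every witness has positive weight and a ratio of gain to weight at most that of $a$. Summing over the witnesses gives the inequality.

(ii) We may assume that the final value is below $V$. If $C=0$, part (i) with $\eta=0$ would give a further move at the final element, which is impossible. Thus $C>0$. Part (i) applies at every visited element of cost at most $c(X)+x$. Hence the run passes this cost, and each move from such an element multiplies $V-f$ by at most $1-w(a)/C\le e^{-w(a)/C}$. The weights of these moves sum to more than $x$. ∎

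**Proof of Theorem 11.** Starting at $\bot$, twice take a step of maximum gain among those that stay below $X^*$. Write these steps as $\bot\to G_1\to G$. If this process reaches $X^*$, then $X^*$ is a seed and we are done.

Otherwise, take a sorted path from $G$ to $X^*$. Let it have $l\le h(X^*)$ steps, the last being $D\to X^*$ with weight $\eta$. The witnesses of this step at $\bot$ and at $G_1$ lie below $X^*$. Hence

$$f(X^*)-f(D)\le\min\{f(G_1),\ f(G)-f(G_1)\}+\delta\le f(G)/2+\delta .$$

Apply Lemma 17(ii) to the path from $G$ to $D$, with $X=G$ and $x=C=c(D)-c(G)$. Its hypothesis holds because $c(G)+x+\eta=c(X^*)\le B$. If $C=0$, we also use $\mathrm{ALG}\ge f(G)$. In either case,

$$\mathrm{ALG}\ge\frac{f(G)}e+\Big(1-\frac1e\Big)\Big(f(X^*)-\frac{f(G)}2-l\delta\Big).$$

The coefficient of $f(G)$ is $(3-e)/(2e)>0$, which proves the guarantee. There are $O(|J(\mathcal L)|^2)$ seeds, and each run uses $O(|J(\mathcal L)|H)$ evaluations. ∎

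For Theorem 12 we need three elementary inequalities. For $\kappa>0$, define

$$P(\sigma)=2+\sigma-e^{-\kappa}\Big(1-\frac{\sigma^2}2+\frac{\sigma^3}6\Big),\qquad E(s)=e^{s/(1+\kappa)}.$$

**Lemma 18.** Let $0<\kappa\le1$. Then

(a) $E(s)\ge E'(s+\kappa)$ for all $s$;

(b) $P(\sigma)\ge E'(2\kappa+\sigma)$ for $0\le\sigma\le\kappa$;

(c) $P(\kappa)\ge E(2\kappa)$.

*Proof.* Put $\beta=\kappa/(1+\kappa)$. Part (a) is the inequality $(1-\beta)e^\beta\le1$. The expansion $(1-\beta)e^{j\beta}=\sum_{n\ge0}j^{n-1}(j-n)\beta^n/n!$ gives

$$(1-\beta)e^{2\beta}\le(1+\beta)\big(1-\tfrac23\beta^3\big),\qquad(1-\beta)e^{3\beta}\le1+2\beta+\tfrac32\beta^2. \tag{A.1}$$

(b) We have $P(\sigma)\ge2-e^{-\kappa}+\sigma$. Since $E'$ is convex, it suffices to compare this linear bound with $E'(2\kappa+\sigma)$ at the two endpoints. At $\sigma=0$, use $2-e^{-\kappa}\ge1+\beta$ and (A.1). At $\sigma=\kappa$, use (A.1), $\beta\le\kappa\le2\beta$, and

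$$2-e^{-\kappa}+\kappa\ge1+2\kappa-\tfrac12\kappa^2=1+2\beta+\tfrac32\beta^2+\tfrac12(\kappa-\beta)(3\beta-\kappa).$$

(c) Let $R=1+\kappa+\kappa^2/2+\kappa^3/6\le e^\kappa$. Since $1-\kappa^2/2+\kappa^3/6=(1-\kappa)R+\kappa^3(3+\kappa)/6$, we get

$$P(\kappa)\ge1+2\kappa-\frac{\kappa^3(3+\kappa)}{6R}.$$

By (A.1), $E(2\kappa)\le(1+2\kappa)(1-\frac23\beta^3)$. It therefore suffices to observe that

$$4(1+2\kappa)R-(3+\kappa)(1+\kappa)^3=\tfrac13(1-\kappa)(3+9\kappa+3\kappa^2-\kappa^3)\ge0 .\qquad ∎$$

**Proof of Theorem 12.** We have $|\Omega|\le H$, and each explored sequence has at most $H$ $\theta$-moves and at most $t$ block moves. This gives the bound on the number of moves.

*Step 1: Choice of parameters.* Let a sorted path from $\bot$ to $X^*$ add $b_1,\dots,b_l$. If $l\le t$, one $B$-block move finds an optimum. Otherwise, put

$$D=b_1\vee\dots\vee b_{l-t},\qquad K=c(X^*)-c(D).$$

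If $K\le2B/t$, apply Lemma 17(ii) to the whole path, with $\eta=\theta=w(b_l)\le K$, $C=B$, and $x=(1-2/t)B$. Since $1-e^{-(1-2/t)}\ge1-1/e-2/t$, the theorem follows in this case.

Assume now that $K>2B/t$, and consider the search tree for

$$\theta=w(b_{l-t}),\qquad\kappa=K-2\theta .$$

Since $K\ge t\theta\ge4\theta$, we have $\kappa\ge K/2>B/t$.

Put $T=(1-2/t)f(X^*)-2\delta H$. We may assume $\mathrm{ALG}<T$. For $X\in\mathcal L$, define

$$u(X)=\frac{T-f(X)}{T-\mathrm{ALG}},\qquad v(X)=\frac{T-f(X)+\delta H}{T-\mathrm{ALG}} .$$

Every node of the tree has $u\ge1$. We shall prove $u(\bot)\ge e$. This gives $\mathrm{ALG}\ge(1-1/e)T$, and hence the theorem.

Assign a *slack* to each node as follows. The root has slack $B-2\theta\ge c(D)+\kappa$. A $\theta$-move lowers the slack by its weight, and a block move lowers it by exactly $\kappa$. A node $X$ of slack $s$ thus satisfies $c(X)+s+2\theta\le B$.

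If $s\ge\kappa-\theta$, then $c(X)+\kappa+\theta\le B$. Also, fewer than $t$ block moves have been used, because $\kappa>B/t$. Such a node therefore has a block child, which we denote by $X^+$.

*Step 2: One move.* Let $X$ have slack at least $\kappa-\theta$. We claim that

$$u(X)-v(X\vee D)\ge u(X^+)\ge1. \tag{A.2}$$

Let $Y_0=X\vee D$ and $Y_j=Y_{j-1}\vee b_{l-t+j}$ for $1\le j\le t$. Discard two indices with the smallest increments $f(Y_j)-f(Y_{j-1})$. Starting from $W_0=X$, construct $W_j\le Y_j$ as follows. If $j$ is discarded or $Y_j=Y_{j-1}$, let $W_j=W_{j-1}$. Otherwise, add the witness at $W_{j-1}$ of the step $Y_{j-1}\to Y_j$.

Each discarded element has weight at least $\theta$, so the resulting path has weight at most $K-2\theta=\kappa$. Consequently,

$$f(X^+)-f(X)\ge\Big(1-\frac2t\Big)\big(f(X\vee X^*)-f(X\vee D)\big)-t\delta\ge T-f(X\vee D)+\delta H,$$

where we used $t\le H$ and $f\ge0$. This proves (A.2).

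By (P2), there is a path from $X$ to $X\vee D$ with weights at most $\theta$ and total weight at most $c(D)$. Apply Lemma 17(i) to it, with $H$ as the bound on the number of steps. By (A.2), a $\theta$-move exists at $X$, and its element $a$ satisfies

$$c(D)\,\big(u(X)-u(X\vee a)\big)\ge w(a)\,u(X^+). \tag{A.3}$$

If $c(D)=0$, then $\theta=0$, and we would obtain an infinite sequence of $\theta$-moves from the root. Hence $c(D)>0$. We rescale all costs and the budget so that $c(D)=1$.

*Step 3: Comparison of branches.* Let $X$ have slack $\kappa+\sigma$ with $\sigma\ge0$. Follow $\theta$-moves $X=X_0,X_1,\dots,X_n$ until the slack is at most $\kappa$ for the first time. Write the slack of $X_i$ as $\kappa+x_i$. Then $x_0=\sigma$ and $-\theta\le x_n\le0$.

For $x\in(x_{i+1},x_i]$, put $r(x)=u(X_i^+)$. Summing (A.3) gives

$$u(X)\ge u(X_n)+\int_0^\sigma r(x)\,dx. \tag{A.4}$$

We bound both terms by using the common target $Z=X_n\vee D$. Put $y=1-v(Z)$. If $Y$ is a node, so is $\mathrm{Greedy}_\theta(Y)$. Hence, whenever Lemma 17(ii) applies to a node $Y$ with target $Z$ and parameters $x$ and $C$, it gives $1\le e^{-x/C}u(Y)+(1-e^{-x/C})v(Z)$. Equivalently,

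$$u(Y)\ge1+y\,(e^{x/C}-1). \tag{A.5}$$

Let $\bar y=\min\{y_+,e^{-\kappa}\}$. By (A.2), $u(X_n)\ge2-y$. By (A.5) with $C=1$ and $x=\kappa$, we also have $u(X_n)\ge1+y(e^\kappa-1)$. Use the first bound if $y\le e^{-\kappa}$ and the second otherwise. This gives

$$u(X_n)\ge2-\bar y. \tag{A.6}$$

For $i<n$, there is a path from $X_i$ through $X_n$ to $Z$ with weights at most $\theta$ and total weight at most $1+x_i+\theta$. The node $X_i^+\ge X_i$ has slack $x_i$. Thus (A.5) applies to it with $x=x_i+\theta$ and $C=1+x_i+\theta$.

The function $\phi(x)=e^{x/(1+x)}$ is increasing on $x\ge0$. It satisfies $\phi(0)=\phi'(0)=1$ and $\phi(x)\le1+x$. Therefore $\phi''(x)=-\phi(x)(1+2x)/(1+x)^4\ge-1$, and $\phi(x)\ge1+x-x^2/2$. Using also $r\ge1$ when $y<0$, we obtain

$$r(x)\ge1+\bar y\,(\phi(x)-1)\ge1+\bar y\,(x-x^2/2)\qquad(0<x\le\sigma).$$

Substitute this and (A.6) into (A.4), and use $\bar y\le e^{-\kappa}$. For every $0\le\sigma'\le\min\{\sigma,1\}$, we get

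$$u(X)\ge P(\sigma')+\int_{\sigma'}^\sigma r(x)\,dx. \tag{A.7}$$

*Step 4: Induction on the slack.* The root has slack at least $1+\kappa$. If $\kappa\ge1$, then (A.7) gives

$$u(\bot)\ge P(1)\ge3-\frac2{3e}>2.75>e .$$

Let $\kappa<1$. We show, by induction on $\lfloor s/\kappa\rfloor$, that every node $X$ of slack $s\ge2\kappa$ satisfies $u(X)\ge E(s)$.

Use the notation of Step 3 with $\sigma=s-\kappa$. For $x\in(\kappa,\sigma]$, we have $r(x)=u(X_i^+)$, where $X_i^+$ has slack $x_i\in[x,s-\kappa]$. There are two cases.

- If $x_i\ge2\kappa$, the induction hypothesis and Lemma 18(a) give $u(X_i^+)\ge E(x_i)\ge E'(\kappa+x_i)$.
- If $x_i<2\kappa$, then (A.7) for the node $X_i^+$ and Lemma 18(b) give $u(X_i^+)\ge P(x_i-\kappa)\ge E'(\kappa+x_i)$.

Only the second case occurs when $s<3\kappa$, so the induction has a base. In both cases, $r(x)\ge E'(\kappa+x)$. Now (A.7) with $\sigma'=\kappa$ and Lemma 18(c) give

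$$u(X)\ge P(\kappa)+E(s)-E(2\kappa)\ge E(s).$$

In particular, $u(\bot)\ge E(1+\kappa)=e$. ∎

**Proof of Proposition 13.** We may assume $X^*\ne\bot$. Take a sorted path from $\bot$ to $X^*$ with $l$ steps, the last being $D\to X^*$ with weight $\eta$. Put $T=f(X^*)-l\delta$. We may assume $\mathrm{ALG}<T$.

Let $X$ be a visited element with $c(X)\le c(D)$, so that $c(X)+\eta\le B$. Either $X\vee D=X\vee X^*$, or the step between these elements has a feasible witness at $X$. In both cases,

$$\mathrm{ALG}\ge f(X)+f(X^*)-f(X\vee D)-\delta .$$

Thus $V=f(X\vee D)-(l-1)\delta$ satisfies $V-f(X)\ge T-\mathrm{ALG}>0$. By (P2) and Lemma 17(i), a move exists at $X$, and $c(D)f(a\mid X)\ge w(a)(T-\mathrm{ALG})$.

The weights of these moves sum to more than $c(D)$. Summing gives $c(D)\,\mathrm{ALG}>c(D)(T-\mathrm{ALG})$, so $\mathrm{ALG}>T/2$. ∎

**Proof of Theorem 14.** The algorithm stops at a maximal member of $\mathcal F$, so it visits a chain $X_0\prec\dots\prec X_k$. We construct elements $O_i\in\mathcal F$ of height $k$ with $X_i\le O_i$ and

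$$f(O_i)-f(O_{i+1})\le f(X_{i+1})-f(X_i)+\delta. \tag{A.8}$$

Let $O_0\ge X^*$ be maximal in $\mathcal F$. If $X_{i+1}\le O_i$, take $O_{i+1}=O_i$.

Otherwise, $W=O_i\vee X_{i+1}$ covers $O_i$. Extend $X_{i+1}$ to an element $O_{i+1}$ that is maximal among the members of $\mathcal F$ below $W$. Since $O_i$ is also maximal among them, $h(O_{i+1})=k$. By modularity, $Y=O_i\wedge O_{i+1}$ satisfies $X_i\le Y\prec O_i$. The witness at $X_i$ of the step $Y\prec O_i$ lies below $O_i$, so it is feasible. The greedy choice and $f(O_{i+1})\ge f(Y)$ give (A.8).

Since $O_k=X_k$, summing (A.8) yields $f(X^*)\le2f(X_k)+k\delta$.

For hardness, we use [7, Theorem 3.1]: for every $\epsilon>0$, an $((r+1)/(2r)+\epsilon)$-approximation for maximizing a nonnegative monotone $r$-submodular function on $n$ coordinates requires exponentially many evaluations. We may assume $g(\bot)=0$, because an $\alpha$-approximation for $g-g(\bot)$ is also one for $g$. Proposition 8 reduces that problem to ours, with $|J(\mathcal L)|=(r+1)n$ and $rn$ extra evaluations to compute $N$. Taking $r$ large completes the proof. ∎

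**Proof of Theorem 15.** Consider an iteration with $\ell=h(Z)-h(A)$, and let $\gamma$ be the change in $f(A)+f(Z)$ during it. By Lemma 5 and Proposition 6, every cover $Y\prec Y'$ in $[A,Z]$ satisfies

$$|f(Y')-f(Y)|\le\gamma+(\ell-1)\delta .$$

For $\ell=1$ this is immediate. In particular, the right-hand side is nonnegative.

Let $W=(X^*\vee A)\wedge Z=(X^*\wedge Z)\vee A$. The iteration replaces $W$ by $W\vee A'$ or $W\wedge Z'$. By modularity, the new element equals $W$ or differs from it by one cover in $[A,Z]$. Hence $f(W)$ decreases by at most $\gamma+(\ell-1)\delta$.

Initially $W=X^*$, and finally $W$ is the output. Summing over $\ell=H,\dots,1$ gives

$$f(X^*)-\mathrm{ALG}\le2\,\mathrm{ALG}-f(\bot)-f(\top)+\delta H^2/2 .$$

The claim follows from $f\ge0$. ∎

**Proof of Theorem 16.** Use $f_O$ from Section 4.1 with $O$ uniformly random. Call a subspace $X$ *revealing* if $\min\{x(X),z(X)\}\ge\rho$. This minimum changes by at most one along a cover. Hence, by Proposition 7, a query at a non-revealing subspace has the same answer for $f_O$ and $f_0$.

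Fix $X$ with $\dim X\le m$. The number of its $\rho$-dimensional subspaces is at most

$$q^{\rho(m-\rho)}\prod_{i\ge1}(1-q^{-i})^{-1}\le4q^{\rho(m-\rho)}.$$

Each of them lies in $O$ with probability

$$\prod_{i=0}^{\rho-1}\frac{q^m-q^i}{q^{2m}-q^i}\le q^{-m\rho}.$$

Thus $X$ is revealing with probability at most $4q^{-\rho^2}$. If $\dim X>m$, the same argument applies to annihilators, because $z(X)=\dim(X^\perp\cap O^\perp)$.

Fix the random bits of the algorithm and run it on $f_0$. Its queries and its output form at most $Q+1$ subspaces that do not depend on $O$. If none is revealing, the run on $f_O$ is identical and returns a value at most $m^3$. Otherwise, the returned value is at most $3m^3$. The expected value is therefore at most $m^3(1+8(Q+1)q^{-\rho^2})$.

Averaging over the random bits shows that this bound holds for some fixed $O$. Dividing by $f_O(O)$ gives the stated ratio.

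Over $\mathbb R$, choose $O$ from the rotation-invariant distribution. Any fixed $X$ then satisfies $\min\{x(X),z(X)\}=0$ almost surely, so the error term vanishes. ∎
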